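# A necessary and sufficient condition for the consistency of kernel weighted importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when the Kernel-WIS estimator of Spear et al. (2026) is consistent for off-policy evaluation in contextual bandits. Strong consistency is shown to hold whenever the trace of the kernel smoother, taken over the states at which the two policies differ, is $o(n)$. The state distribution is arbitrary, the importance weights may vanish or have infinite variance, and the bandwidth matrix may depend on the data in any way. For positive weights, the condition is also necessary for consistency over all rewards. Further results give a finite sample bound with a sharp bias term, asymptotic normality, the limit under a misspecified behaviour policy, and consistency with cross-validated bandwidths.

## 1 Introduction

Off-policy evaluation (OPE) in a contextual bandit is the problem of estimating the expected reward $J$ of an evaluation policy $\pi_e$ from data collected under a logging policy $\pi_l$. The data $(S_i,A_i,R_i)$ are independent copies of a state $S\in\mathcal S$, an action $A\sim\pi_l(\cdot|S)$ and a reward $R$. Positivity will mean that $\pi_e(\cdot|s)$ is absolutely continuous with respect to $\pi_l(\cdot|s)$. The importance weight then satisfies:

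$$W=\frac{p_{\pi_e}(A|S)}{p_{\pi_l}(A|S)}\ge0,\qquad \mathbb E[W|S]=1,\qquad J=\mathbb E[WR].$$

Lowercase $w_i\ge0$ will denote the weights supplied to an estimator. They are called *oracle* weights if $w_i=W_i$. Otherwise they are computed from a behaviour policy $\pi_\beta$ that approximates $\pi_l$.

### 1.1 Types of importance sampling estimators

Vanilla importance sampling returns $n^{-1}\sum_iw_iR_i$. Weighted importance sampling (WIS) divides this by the mean weight. Spear et al. (2026) proposed dividing each term by a local mean weight instead. For a kernel $k$, their Kernel-WIS estimator is:

$$\hat J_k=\frac1n\sum_{i=1}^n\tilde w_iR_i,\qquad \tilde w_i=w_i\,\frac{\sum_jk(S_i,S_j)}{\sum_jk(S_i,S_j)w_j},\tag{1}$$

where $\tilde w_i=0$ if $w_i=0$. The kernel $k\equiv1$ gives WIS, and $k(s,t)=\mathbf 1(s=t)$ gives their State-WIS estimator.

### 1.2 Why revisit consistency?

The main theorem of Spear et al. (2026) concerns $k(s,t)=\kappa((s-t)/h^{1/d})$ on $\mathbb R^d$, so that $h$ measures the volume of the window. It gives $\hat J_k\to J$ almost surely for $a_n<h<b_n$, provided that $b_n\to0$ and $na_n/\log n\to\infty$. It assumes a Lipschitz state density that is positive on a compact set, and oracle weights with $0<w_{\min}\le W\le w_{\max}$.

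These conditions exclude deterministic evaluation policies, discrete states, heavy tailed weights and per-coordinate bandwidths. Spear et al. leave open the treatment of cross-validated bandwidths, changing behaviour policies, tail behaviour and asymptotic normality.

### 1.3 Related work

#### 1.3.1 Importance sampling in OPE

The theorem above appears to be the only existing guarantee for Kernel-WIS. Global normalisation is studied by Kuzborskij et al. (2021), Khan and Ugander (2023) and Jeunen and Gupta (2026). Zhu (2026) smooths rewards against the propensity score, which gives a different estimator. Nonparametric propensity weighting is efficient under smoothness conditions (Hirano et al., 2003). With known assignment probabilities, regression-adjusted estimators can be efficient without smoothness (Rafi, 2023).

#### 1.3.2 Kernel smoothing

Spear et al. rely on the uniform in bandwidth theory of Einmahl and Mason (2005). Devroye and Krzyżak (1989) proved distribution-free $L^1$ consistency of kernel regression for bounded responses and deterministic bandwidths. For unbounded responses, see Hansmann et al. (2019). Such results do not control (1), which divides by a regression estimate that may be close to zero.

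Three ideas are borrowed below:

- Lemma 7(i) is a form of the covering lemma of Devroye and Krzyżak (1989). Its combination with bounded differences is classical (Devroye et al., 1996, Chapter 10).
- Expanding the reciprocal of a kernel estimate, with a resulting term of order $1/(nh)$, follows Delyon and Portier (2016), who treat smooth densities bounded below.
- Appendix B adapts the cone argument of Stone (1977).

### 1.4 Contributions

The main result, Theorem 1, is a distribution-free condition for strong consistency of Kernel-WIS that is also necessary for positive weights. It removes the density assumption, both bounds on the weights and the upper limit $b_n$. It also replaces $na_n/\log n\to\infty$ by the optimal condition $na_n\to\infty$ (Corollary 2). In addition, Kernel-WIS is shown to:

- satisfy a finite sample bound simultaneously over all bandwidths (Theorem 3);
- be asymptotically normal without smoothness conditions (Theorem 4);
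- have an explicit limit under misspecification, equal to $J$ for deterministic evaluation policies (Theorem 5);
- be strongly consistent under unrestricted $K$-fold cross-validation (Theorem 6).

## 2 Methods

This section defines the quantity that governs consistency and then states the results. The proofs are in the appendices.

### 2.1 Degrees of freedom of the Kernel-WIS estimator

Write $k_{ij}=k(S_i,S_j)$, $N_i=\sum_jk_{ij}$ and $p_{ij}=k_{ij}/N_i$. For $U\subseteq\mathcal S$, define:

$$\mathrm{df}_n(k;U)=\sum_{i\le n:\,S_i\in U}p_{ii},\qquad \mathrm{df}_n(k)=\mathrm{df}_n(k;\mathcal S).$$

Thus $\mathrm{df}_n(k)$ is the trace of the smoother matrix $\mathbf P=(p_{ij})$ and is computable from the states. It measures the extent to which each weight is normalised by itself. Self-normalisation only matters on the set where the policies differ:

$$\Delta=\{s:\mathbb P(W=1|S=s)<1\}.$$

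### 2.2 Theoretical results

Let $\mathcal K$ be a family of measurable kernels $k:\mathcal S^2\to[0,1]$. Suprema over $\mathcal K$ are taken to be measurable, as is customary. The assumptions are:

1. There are $\theta\in(0,1]$ and $\rho\ge1$ such that each $k\in\mathcal K$ admits a partition of $\mathcal S$ into *cells* with two properties. First, $k(s,t)\ge\theta$ whenever $s$ and $t$ share a cell. Second, $\sum_Q\sup_{s\in Q,\,t\in Q'}k(s,t)\le\rho$ for every cell $Q'$.
2. There is $\nu\ge0$ such that, for all $n\ge2$ and $s_1,\dots,s_n$, some subset of $\mathcal K$ of size at most $n^\nu$ (a *net*) contains, for each $k\in\mathcal K$, a kernel $k'$ with $\max_{i,j}|k(s_i,s_j)-k'(s_i,s_j)|\le n^{-3}$.
3. Positivity holds.
4. $R\in[0,1]$.
5. The supplied weights, which may depend on $n$ and on the whole sample, satisfy $n^{-1}\sum_i|w_i-W_i|\to0$ almost surely.

A *Euclidean family* on $\mathbb R^d$ consists of kernels $k_B(s,t)=\kappa(B(s-t))$, indexed by $d\times d$ matrices $B$. Here $\kappa:\mathbb R^d\to[0,1]$ is fixed, bounded away from zero near the origin, and $O(|x|^{-d-\eta})$ for some $\eta>0$. The scalar bandwidth $h\in(0,\infty]$ corresponds to $B=h^{-1/d}I$, and the estimator is then written $\hat J_h$.

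Every Euclidean family satisfies assumption 1. If $\kappa$ is a non-increasing function of $|x|$, as for the radial basis function (RBF), Matérn and Epanechnikov kernels, then assumption 2 holds over *all* matrices $B$. For scalar bandwidths it also follows from the covering number assumption of Spear et al. These facts are proved in Lemma 10. The only condition on $\kappa$ beyond theirs is the lower bound near the origin, which follows from their positivity condition if $\kappa$ is continuous there.

**Theorem 1 (Characterisation of consistency).** *Under assumptions 1 to 5, with probability one the following hold simultaneously for all sequences $(k_n)$ in $\mathcal K$.*

*(a) If $\mathrm{df}_n(k_n;\Delta)/n\to0$, then $n^{-1}\sum_i|\tilde w_i-W_i|\to0$ and $\hat J_{k_n}\to J$.*

*(b) Suppose that $W>0$ almost surely, the weights are oracle and $R=\mathbf 1(W<1)$. If $\hat J_{k_n}\to J$, then $\mathrm{df}_n(k_n;\Delta)/n\to0$.*

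Because the statement is simultaneous, $k_n$ may be selected from the evaluation data by any rule. For State-WIS, $\mathrm{df}_n$ is the number of distinct observed states, so State-WIS is strongly consistent on every countable state space.

Let $\sigma_1(B)\ge\dots\ge\sigma_d(B)$ be the singular values of $B$, and put $\mathrm{vol}(B)=\prod_l\max(1,\sigma_l(B))^{-1}$. For a scalar bandwidth this equals $\min(h,1)$.

**Corollary 2 (Optimal bandwidth range).** *Consider a Euclidean family under assumptions 2 to 5.*

*(a) If $a_n\le1$ and $na_n\to\infty$, then for every distribution of $S$:*
$$\sup_{k_B\in\mathcal K:\ \mathrm{vol}(B)\ge a_n}|\hat J_{k_B}-J|\xrightarrow{a.s.}0.$$
*For scalar bandwidths, this is uniform convergence over $a_n\le h\le\infty$.*

*(b) In the setting of Theorem 1(b), let $S$ have a bounded density and let $\mathbb P(S\in\Delta)>0$. If $h_n$ is deterministic and $\liminf nh_n<\infty$, then $\hat J_{h_n}$ does not converge to $J$, even in probability.*

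When the weights are bounded above, the degrees of freedom also determine the size of the error. Define $\gamma(s)=\mathbb E[W(1-W)_+|S=s]$.

**Theorem 3 (Finite sample error).** *Let assumptions 1 to 4 hold, with oracle weights and $W\le w_{\max}$. For $n\ge2$ and $\delta\in(0,1)$, put $r_n=\sqrt{(\nu\log n+\log(2/\delta))/n}$. There is $C=C(\theta,\rho,w_{\max})$ such that, with probability at least $1-\delta$:*
$$|\hat J_k-J|\le C\Big(\frac{\mathrm{df}_n(k)}n+r_n\Big)\quad\text{for all }k\in\mathcal K.$$
*If $R=\mathbf 1(W<1)$ and $\gamma(S)\ge\gamma_0$ almost surely, then on the same event $\hat J_k-J\ge\gamma_0\,\mathrm{df}_n(k)/n-Cr_n$ for all $k\in\mathcal K$.*

For bounded states in $\mathbb R^d$ and $h\le1$, the error is therefore of order at most $1/(nh)+\sqrt{\log n/n}$, uniformly in $h$. For a single kernel, $\nu=0$ and the logarithm disappears.

**Theorem 4 (Asymptotic normality).** *Consider a Euclidean family with $\kappa(x)=\kappa(-x)$, under assumptions 3 and 4, with oracle weights and $W\le w_{\max}$. Let $S$ be bounded and have a density. If $h_n$ is deterministic, $h_n\to0$ and $\sqrt n\,h_n\to\infty$, then with $v(s)=\mathbb E[WR|S=s]$:*
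$$\sqrt n(\hat J_{h_n}-J)\xrightarrow{d}\mathcal N\Big(0,\ \mathrm{Var}(v(S))+\mathbb E\big[W^2(R-v(S))^2\big]\Big).$$

If $\pi_e$ is deterministic, this variance equals $\mathrm{Var}(v(S))+\mathbb E[W^2\mathrm{Var}(R|S,A)]$, which is the semiparametric efficiency bound (Hahn, 1998). Neither $v$ nor the density is required to be continuous.

**Theorem 5 (Misspecified behaviour policy).** *Consider a Euclidean family under assumptions 2 to 4. Let $w=p_{\pi_e}(A|S)/p_{\pi_\beta}(A|S)$, where $\pi_\beta$ is fixed, dominates $\pi_e$ and gives $\mathbb E[w]<\infty$. With probability one, every sequence with $\mathrm{df}_n(k_{B_n})/n\to0$ and $\sigma_d(B_n)\to\infty$ satisfies:*
$$\hat J_{k_{B_n}}\to J^*=\mathbb E\Big[\frac{wR}{\mathbb E[w|S]}\Big].$$
*The limit is the value of the policy with density proportional to $p_{\pi_e}p_{\pi_l}/p_{\pi_\beta}$. In particular, if $\pi_e$ is deterministic, then $J^*=J$ for every such $\pi_\beta$.*

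### 2.3 Bandwidth selection

Spear et al. tune the RBF kernel $\kappa(x)=e^{-|x|^2/2}$ by cross-validating the kernel regression of $W$ on $S$ over a training set. That procedure is analysed here with an independently randomised split.

Fix $K\ge2$. Independently of everything else, each observation is assigned to a test set $F_0$ or to one of the folds $F_1,\dots,F_K$, with fixed probabilities $\alpha_0,\dots,\alpha_K>0$. For $i$ in a fold, let $\mathcal T_i$ be the union of the other $K-1$ folds. Define:

$$\ell_{ij}=\frac{k_{ij}\mathbf 1(j\in\mathcal T_i)}{\sum_{l\in\mathcal T_i}k_{il}},\qquad \mathrm{CV}_n(B)=\frac1K\sum_{f=1}^K\frac1{|F_f|}\sum_{i\in F_f}\Big(W_i-\sum_j\ell_{ij}W_j\Big)^2.$$

**Theorem 6 (Consistency under cross-validation).** *Let assumptions 3 and 4 hold, with the RBF kernel, oracle weights and $\mathbb E[W^2]<\infty$. Let $B_n$ be any data-dependent matrices with $\mathrm{CV}_n(B_n)\le\mathrm{CV}_n(0)+o(1)$ almost surely. Then $\hat J_{k_{B_n}}\to J$ almost surely, whether it is computed on the test set or on the whole sample.*

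This covers minimisation over all shared bandwidths, all per-coordinate bandwidths or all matrices. It also covers a local optimiser, provided that the WIS kernel $B=0$ is retained as a candidate. The selected bandwidth is not required to tend to zero.

## 3 Limitations

### 3.1 Scope of the results

Necessity is proved only for positive oracle weights, which is the setting of Spear et al. It concerns consistency over all rewards, so a particular reward may be estimated consistently when the condition fails. Theorems 3 and 4 need weights that are bounded above. Theorem 6 gives no rate and does not cover misspecified weights.

### 3.2 Dependence on dimension

The constant $\rho$ obtained for Euclidean families grows at least exponentially with $d$. Theorem 3 therefore identifies the order of the error, but does not give practical intervals in high dimension. No experiments were performed.

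## 4 Conclusion

For positive weights, Kernel-WIS is consistent over all rewards exactly when its degrees of freedom on the states where the policies differ are $o(n)$. Cross-validation enforces this condition automatically for square integrable oracle weights. A natural next step is to find the limiting distribution under a cross-validated bandwidth.

## Appendix A. Theoretical results

Table 1 compares the assumptions with those of the earlier theorem. The standard results that are used are then stated, followed by the supporting lemmas and the proofs.

**Table 1.** Conditions for strong consistency.

| | Spear et al. (2026) | Corollary 2 |
|---|---|---|
| States | Lipschitz density, positive on a compact set | Any distribution |
| Weights | $0<w_{\min}\le W\le w_{\max}$ | No bounds |
| Behaviour policy | Exact | May be estimated from the same data |
| Bandwidth | Scalar | Scalar or matrix |
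| Lower limit | $na_n/\log n\to\infty$ | $na_n\to\infty$, which is necessary |
| Upper limit | $b_n\to0$ | None |

### A.1 Standard results

The first two results are in Boucheron et al. (2013, Chapters 2 and 6). The third follows from the cell count for hyperplane arrangements (Matoušek, 2002, Section 6.1).

- **Hoeffding's inequality.** If $\xi_j$ are independent, centred and bounded by $M$, then $\mathbb P(|a^\top\xi|>t)\le2\exp(-t^2/(2M^2\|a\|_2^2))$. For $m$ vectors $a$ of norm at most $b$, $\mathbb E\max_a|a^\top\xi|\le Mb\sqrt{2\log(2m)}$.
- **McDiarmid's inequality.** If a function $F$ of $n$ independent variables changes by at most $c$ when one variable is changed, then $\mathbb P(F-\mathbb EF\ge t)\le\exp(-2t^2/(nc^2))$.
- **Half-space counting.** The points of $\mathbb R^p$ have at most $(m+1)^p$ membership patterns with respect to $m$ open or closed half-spaces.

If $\mathbb E[\xi|S]=0$, define the truncation:
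$$\xi^M=\xi\mathbf 1(|\xi|\le M/2)-\mathbb E[\xi\mathbf 1(|\xi|\le M/2)|S].$$
It is conditionally centred and bounded by $M$. For $p\in\{1,2\}$ and $\xi\in L^p$, it converges to $\xi$ in $L^p$ as $M\to\infty$.

### A.2 Supporting lemmas

Write $\mathbf K=(k_{ij})$ and $\Gamma=\rho/\theta$. The notation $i\in Q$ means $S_i\in Q$, and sums over $Q$ run over occupied cells. Let $m_U(k)$ count the cells that contain an observed state in $U$. For $u\in[0,\infty)^n$ and $x\in\mathbb R^n$, define:

$$\lambda_i(u)=\frac{u_i}{(\mathbf Ku)_i}\quad(0\text{ if }u_i=0),\qquad \|x\|_k=\sup_u\sum_i\lambda_i(u)\,|(\mathbf Kx)_i|.$$

This is a seminorm. Part (ii) of the next lemma bounds the nonlinear error of Kernel-WIS by this seminorm, so no lower bound on the denominators is needed.

**Lemma 7.** *Under assumption 1, the following hold for every sample, every $k\in\mathcal K$ and every $u$.*

*(i) $\sum_{i\in Q}\lambda_i(u)\le1/\theta$ for each cell, and $\sum_i\lambda_i(u)k_{ij}\le\Gamma$ for each $j$. Hence $\|x\|_k\le\Gamma\|x\|_1$, the column sums of $\mathbf P$ are at most $\Gamma$, and $0\le\hat J_k\le\Gamma$ when $R\in[0,1]$.*

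*(ii) $\sum_i|\tilde w_i-w_i|\le\|w-\mathbf 1\|_k$.*

*(iii) $\theta\,\mathrm{df}_n(k;U)\le m_U(k)\le\sqrt{\Gamma n\,\mathrm{df}_n(k;U)}$.*

*(iv) Suppose that $n\ge2/\theta$, $k'\in\mathcal K$ and $\max_{i,j}|k_{ij}-k'_{ij}|\le n^{-3}$. Then $\sum_{i,j}|p_{ij}-p'_{ij}|\le1$. Moreover, with $\lambda$ computed from $k$, $\sum_{i\in Q'}\lambda_i(u)\le2/\theta$ for each cell $Q'$ of $k'$.*

**Proof.** (i) For $i\in Q$, $(\mathbf Ku)_i\ge\theta\sum_{j\in Q}u_j$, which gives the first bound. The second follows since $\sum_Q\max_{i\in Q}k_{ij}\le\rho$. The remaining claims follow from the triangle inequality, $p_{ij}=\lambda_i(\mathbf 1)k_{ij}$ and $\tilde w_i=\lambda_i(w)\sum_jk_{ij}$.

(ii) Since $w_i=\lambda_i(w)(\mathbf Kw)_i$, it holds that $\tilde w_i-w_i=\lambda_i(w)(\mathbf K(\mathbf 1-w))_i$.

(iii) The lower bound is (i) with $u=\mathbf 1$. For the upper bound, assumption 1 gives:
$$\sum_Q\bar N_Q\le\rho n,\qquad\text{where }\bar N_Q=\max_{i\in Q}N_i.\tag{2}$$
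Choose one index with $S_i\in U$ from each of the $m_U(k)$ cells. Cauchy–Schwarz over these indices gives $m_U(k)^2\le(\sum N_i)(\sum N_i^{-1})\le\rho n\,\mathrm{df}_n(k;U)/\theta$.

(iv) Nonzero nonnegative vectors satisfy:
$$\Big\|\frac a{\|a\|_1}-\frac{a'}{\|a'\|_1}\Big\|_1\le\frac{2\|a-a'\|_1}{\|a\|_1}.\tag{3}$$
Each row of $\mathbf P-\mathbf P'$ therefore has $\ell^1$ norm at most $2/(\theta n^2)\le1/n$. Also, $k_{ij}\ge\theta/2$ for $i,j\in Q'$, so the argument of (i) applies. ∎

**Lemma 8.** *Let assumptions 1 and 2 hold. Let $(S_i,\xi_i)$ be i.i.d. with $\mathbb E|\xi|<\infty$, $\mathbb E[\xi|S]=0$ and $\xi=0$ on $\{S\notin U\}$. With probability one, $\|\xi\|_{k_n}/n\to0$ for every sequence satisfying $\mathrm{df}_n(k_n;U)/n\to0$.*

**Proof.** Suppose first that $|\xi|\le M$, and condition on the states. For a fixed $k$, put:
$$F_k=\sum_Q\max_{i\in Q}|(\mathbf K\xi)_i|,\qquad \tau_Q=\max\{k_{ij}:i\in Q,\ S_j\in U\},$$
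where an empty maximum is zero. Then $\tau_Q\le1$, and $\sum_Q\tau_Q\le\rho\,m_U(k)$ by assumption 1. For $i\in Q$, $\sum_{j:S_j\in U}k_{ij}^2\le\tau_Q\bar N_Q$.

Let $n_Q$ be the number of observations in $Q$. The maximal inequality, equation (2), the bound $\log x\le\sqrt x$ and two applications of Cauchy–Schwarz give:
$$\begin{aligned}\mathbb EF_k&\le M\sum_Q\sqrt{2\tau_Q\bar N_Q\log(2n_Q)}\\&\le M(2\rho n)^{1/2}\Big(\sum_Q\tau_Q\sqrt{2n_Q}\Big)^{1/2}\le M(2\rho n)^{3/4}m_U(k)^{1/4}.\end{aligned}$$

Changing one $\xi_j$ changes $F_k$ by at most $2M\rho$. By McDiarmid's inequality, $F_{k'}\le\mathbb EF_{k'}+n^{3/4}$ for all $k'$ in the net, except with probability $n^\nu\exp(-\sqrt n/(2M^2\rho^2))$.

Let $n\ge2/\theta$, and let $k'$ be the net element for an arbitrary $k$. Lemma 7(iv) gives $\|\xi\|_k\le(2/\theta)(F_{k'}+M/n)$ and $\mathrm{df}_n(k';U)\le\mathrm{df}_n(k;U)+1$. By Lemma 7(iii) and Borel–Cantelli, almost surely for all large $n$:
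$$\frac{\|\xi\|_k}n\le C\Big(\frac{\mathrm{df}_n(k;U)+1}n\Big)^{1/8}\quad\text{for all }k\in\mathcal K,$$
where $C=C(M,\theta,\rho)$. This proves the bounded case.

In general, $\|\xi\|_k\le\|\xi^M\|_k+\Gamma\|\xi-\xi^M\|_1$, and $\xi^M$ also vanishes off $U$. The bounded case and the strong law give $\limsup\|\xi\|_{k_n}/n\le\Gamma\,\mathbb E|\xi-\xi^M|$ for all admissible sequences. Let $M\to\infty$ through the integers. ∎

**Lemma 9.** *Let $(S_i,X_i,Y_i)$ be i.i.d. with $\mathbb E[Y|S]=0$. Let $\mathcal H_n$ be a family of nonnegative $n\times n$ matrices, determined by the states, with row and column sums at most $D\ge1$. Suppose that $\mathcal H_n$ contains a net of size at most $n^\nu$ and radius $1$ in the entrywise $\ell^1$ norm. Put:*
$$\mathcal E_n(X,Y)=\frac1n\sup_{H\in\mathcal H_n}\Big|X^\top HY-\sum_iH_{ii}\mathbb E[X_iY_i|S_i]\Big|.$$

*(a) If $|X|\le a$, $|Y|\le b$ and $n\ge2$, then $\mathcal E_n\le5abD\sqrt{\log(2n^\nu/\delta)/n}$ with probability at least $1-\delta$.*

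*(b) If $X$ is bounded and $Y$ is integrable, or if $X=Y$ is square integrable, then $\mathcal E_n\to0$ almost surely.*

**Proof.** (a) Given the states, the subtracted term is the mean of $X^\top HY$. Changing $(X_j,Y_j)$ affects only row and column $j$, and so changes $X^\top HY$ by at most $4abD$. With probability at least $1-\delta$, McDiarmid's inequality bounds all deviations over the net by $abD\sqrt{8n\log(2n^\nu/\delta)}$. Passing to $\mathcal H_n$ adds at most $2ab$.

(b) For $(p,q)=(\infty,1)$ or $(2,2)$, the row and column bounds give $|x^\top Hy|\le D\|x\|_p\|y\|_q$. The strong law then gives $\limsup\mathcal E_n(X,Y)\le2D\|X\|_{L^p}\|Y\|_{L^q}$. Replace $Y$ by $Y^M$, and in the second case $X$ by $X^M$. The truncated term tends to zero by (a) and Borel–Cantelli. By bilinearity and the last bound, the limit superior of the remainder vanishes as $M\to\infty$. ∎

**Lemma 10.** *Consider a Euclidean family.*

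*(i) Assumption 1 holds, and $m_{\mathcal S}(k_B)\le C_L/\mathrm{vol}(B)+\#\{i:|S_i|>L\}$ for every $L$, with $C_L$ independent of $B$ and $n$.*

*(ii) Assumption 2 holds if $\kappa$ is a non-increasing function of $|x|$. For scalar bandwidths it also holds if the functions $\kappa((x-\cdot)/h^{1/d})$ have $L^2$ covering numbers that are polynomial in the inverse radius, uniformly over probability measures.*

*(iii) For bounded uniformly continuous $g$, there is a deterministic function with $\omega_g(x)\to0$ as $x\to\infty$ such that, for all $u$ and $j$:*
$$\sum_i\lambda_i(u)k_{ij}|g(S_i)-g(S_j)|\le\omega_g(\sigma_d(B)).$$

**Proof.** (i) Choose $r,\theta>0$ with $\kappa\ge\theta$ on $\{|x|\le r\}$, and tile $\mathbb R^d$ by a grid of cubes of diameter $r$. Take the cells to be the preimages of these cubes under $B$. The decay of $\kappa$ gives a finite $\rho$ independent of $B$. The cubes meeting $\{Bs:|s|\le L\}$ lie in a box with sides $2(L\sigma_l(B)+r)$. Comparing volumes bounds their number by $C_L/\mathrm{vol}(B)$.

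(ii) In the radial case, each condition $k_{ij}\ge m/n^3$, for $m=1,\dots,n^3$, is either trivial or a half-space in $B^\top B$. There are at most $(n^5+1)^{d^2}$ patterns, and one kernel from each pattern forms a net. In the second case, take $x=0$ and the uniform measure on the $n^2$ differences $s_j-s_i$. An $L^2$ net of radius $n^{-4}$ has entrywise radius at most $n^{-3}$. The value $h=\infty$ adds one element.

(iii) Terms with $|B(S_i-S_j)|\le L$ have $|S_i-S_j|\le L/\sigma_d(B)$. They contribute at most $\Gamma$ times the modulus of continuity of $g$ at that distance. By Lemma 7(i), the other terms contribute at most:
$$\frac{2\|g\|_\infty}\theta\sup_y\sum_{\text{cubes }C}\ \sup_{x\in C,\,|x-y|>L}\kappa(x-y)=O(L^{-\eta}).$$
Take $L=\sqrt{\sigma_d(B)}$. ∎

### A.3 Proof of Theorem 1

From here on, $\xi_i=W_i-1$ and $X_i=W_iR_i$.

(a) By Lemma 7(i) and (ii):
$$\sum_i|\tilde w_i-W_i|\le\|\xi\|_{k_n}+(\Gamma+1)\sum_i|w_i-W_i|.$$
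This is $o(n)$ by Lemma 8 with $U=\Delta$ and by assumption 5. Since $R\in[0,1]$ and $n^{-1}\sum_iX_i\to J$, it follows that $\hat J_{k_n}\to J$.

(b) For oracle weights, put $Z=\mathbf K\xi$ and $\lambda_i=\lambda_i(W)$. Then $W_i=\lambda_i(N_i+Z_i)$ and $\tilde w_i=\lambda_iN_i$, so $\tilde w_i=W_i(1-Z_i/N_i)+\lambda_iZ_i^2/N_i$. For any reward, this gives the exact expansion:
$$\hat J_k=\frac1n\sum_iX_i-\frac1nX^\top\mathbf P\xi+\frac{T_k}n,\qquad T_k=\sum_iR_i\lambda_i\frac{Z_i^2}{N_i}\ge0.\tag{4}$$

For $R=\mathbf 1(W<1)$, $X$ lies in $[0,1]$ and $\mathbb E[X\xi|S]=-\gamma(S)$. By Lemma 7(i) and (iv), Lemma 9(b) applies to the matrices $\mathbf P$. Hence, almost surely and uniformly in $k$:
$$\hat J_k-J\ge\frac1n\sum_ip_{ii}\gamma(S_i)-o(1).\tag{5}$$
For each $t>0$:
$$\frac{\mathrm{df}_n(k;\Delta)}n\le\frac1{tn}\sum_ip_{ii}\gamma(S_i)+\frac{\#\{i:S_i\in\Delta,\ \gamma(S_i)\le t\}}n.\tag{6}$$

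If $\hat J_{k_n}\to J$, the first term on the right of (6) tends to zero by (5). The second tends to $\mathbb P(S\in\Delta,\gamma(S)\le t)$. Given almost any state in $\Delta$, $W$ is positive, has mean one and is not constant, so $\gamma>0$ there. Letting $t\downarrow0$ through the rationals completes the proof. ∎

### A.4 Proof of Corollary 2

(a) By Lemmas 7(iii) and 10(i), almost surely and for every integer $L$:
$$\limsup_n\sup_{\mathrm{vol}(B)\ge a_n}\frac{\mathrm{df}_n(k_B)}n\le\frac{\mathbb P(|S|>L)}\theta.$$
The left side is therefore zero. Apply Theorem 1(a) to a sequence that attains the supremum of the error to within $1/n$.

(b) Convergence in probability, together with (5) and (6), would give $\mathrm{df}_n(k_n;\Delta)/n\to0$ in probability and hence in mean. If $f$ is the density, however, then $\mathbb E[N_i|S_i]\le1+nh_n\|f\|_\infty\int\kappa$. Jensen's inequality gives:
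$$\frac{\mathbb E\,\mathrm{df}_n(k_n;\Delta)}n\ge\frac{\theta\,\mathbb P(S\in\Delta)}{1+nh_n\|f\|_\infty\int\kappa},$$
which does not tend to zero. ∎

### A.5 Proof of Theorem 3

Write $M=w_{\max}\ge1$, so that $|\xi_i|\le M$ and $X_i\le M$. Since $0\le\hat J_k\le\Gamma$, the case $n<2/\theta$ is absorbed into $C$.

Consider the remainder $T_k$ in (4). If $Z_i\ge-N_i/2$, then $\lambda_i\le2M/N_i$. Otherwise $N_i/2<|Z_i|\le N_i$, so $Z_i^2/N_i\le|Z_i|\le2(|Z_i|-N_i/4)$. Therefore:
$$T_k\le2M\|\mathbf P\xi\|_2^2+2\sum_i\lambda_i(|Z_i|-N_i/4)_+.\tag{7}$$
Define:
$$G_k=2M\|\mathbf P\xi\|_2^2+\frac4\theta\sum_Q\max_{i\in Q}(|Z_i|-N_i/4)_+.$$
Then $T_k\le G_k$ by Lemma 7(i).

Replacing $k$ by its net element $k'$ changes $\|\mathbf P\xi\|_2^2$ by at most $2M^2$, and changes each positive part by at most $(M+1)n^{-2}$. Thus (7) and Lemma 7(iv) give $T_k\le G_{k'}+C$.

Condition on the states. Since $\sum_jk_{ij}^2\le N_i$ and $|Z_i|\le MN_i$, independence and Hoeffding's inequality give:
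$$\mathbb E(\mathbf P\xi)_i^2\le\frac{M^2}{N_i},\qquad \mathbb E(|Z_i|-N_i/4)_+\le2MN_ie^{-N_i/(32M^2)}\le\frac C{N_i}.$$
Bounding each maximum by a sum, and using $\sum_iN_i^{-1}\le\mathrm{df}_n(k)/\theta$, gives:
$$\mathbb E[G_k|S_1,\dots,S_n]\le C\,\mathrm{df}_n(k).\tag{8}$$

Changing one $W_j$ changes $G_k$ by at most $4M^3\Gamma+4M\Gamma$. By McDiarmid's inequality over the net, with probability at least $1-\delta/3$, $T_k/n\le C(\mathrm{df}_n(k)/n+r_n)$ for all $k$.

By Hoeffding's inequality and Lemma 9(a), with probability at least $1-2\delta/3$ and for all $k$, the first two terms of (4) sum to within $Cr_n$ of:
$$J-\frac1n\sum_ip_{ii}\mathbb E[X_i\xi_i|S_i].$$
The upper bound follows from $|X_i\xi_i|\le M^2$. The lower bound follows from $T_k\ge0$ and, for the stated reward, $\mathbb E[X\xi|S]\le-\gamma_0$. ∎

### A.6 Proof of Theorem 4

Write $k$ for the kernel with bandwidth $h=h_n$, and put $M=w_{\max}$, $v_i=v(S_i)\in[0,1]$ and $e_i=X_i-v_i$. Since $S$ is bounded, Lemmas 7(iii) and 10(i) give $\mathrm{df}_n(k)=O(1/h)=o(\sqrt n)$. By (8), $T_k=o_P(\sqrt n)$.

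The diagonal part of $e^\top\mathbf P\xi$ is at most $M^2\mathrm{df}_n(k)$ in absolute value. Given the states, off-diagonal terms with different unordered index pairs are orthogonal. Their sum therefore has second moment at most $2M^4\sum_{i,j}p_{ij}^2\le2M^4\mathrm{df}_n(k)/\theta$. Hence (4) becomes:
$$\hat J_h=\frac1n\sum_j(X_j-b_j\xi_j)+o_P(n^{-1/2}),\qquad b_j=\sum_ip_{ij}v_i\in[0,\Gamma].$$

It suffices to prove:
$$\frac1n\mathbb E\sum_j|b_j-v_j|\to0.\tag{9}$$
Indeed, the second moment of $n^{-1/2}\sum_j(b_j-v_j)\xi_j$ is at most $M^2\Gamma$ times this quantity. The central limit theorem then applies to $X_j-v_j\xi_j=v_j+W_j(R_j-v_j)$, which has mean $J$ and the stated variance.

Given the states, draw indices $(I,I')=(i,j)$ with probability $p_{ij}/n$. Then $I$ is uniform, and $I'$ takes each value with probability at most $\Gamma/n$. For bounded measurable $g$ and continuous compactly supported $g_0$, Lemma 10(iii) gives:
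$$\mathbb E|g(S_I)-g(S_{I'})|\le(1+\Gamma)\,\mathbb E|g(S)-g_0(S)|+\omega_{g_0}(h^{-1/d}).$$
Such functions $g_0$ are dense in $L^1(P_S)$, so:
$$\mathbb E|g(S_I)-g(S_{I'})|\to0.\tag{10}$$

Let $f$ be the density of $S$, let $f_h$ be its convolution with $\kappa(h^{-1/d}\,\cdot)/(h\int\kappa)$, and put $\hat f_i=N_i/(nh\int\kappa)$. Given $S_1$, the variable $\hat f_1$ has mean $(1-1/n)f_h(S_1)+o(1)$ and variance at most $f_h(S_1)/(nh\int\kappa)$. As $f_h\to f$ in $L^1$, it follows that $\hat f_1-f(S_1)\to0$ in probability. The same then holds at the indices $I$ and $I'$.

The variable $f(S_I)$ has a fixed law on $(0,\infty)$. Thus (10) with $g=\arctan f$ gives $N_I/N_{I'}=\hat f_I/\hat f_{I'}\to1$ in probability.

The column sums $c_i$ of $\mathbf P$ add up to $n$, and symmetry of $k$ gives $c_i=\sum_jp_{ij}N_i/N_j$. Therefore:
$$\frac1n\mathbb E\sum_i|c_i-1|=\frac2n\mathbb E\sum_i(1-c_i)_+\le2\,\mathbb E(1-N_I/N_{I'})_+\to0.$$
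Finally, $|b_j-v_j|\le\sum_ip_{ij}|v_i-v_j|+|c_j-1|$. Together with (10) for $g=v$, this proves (9). ∎

### A.7 Proof of Theorem 5

Put $\mu(s)=\mathbb E[w|S=s]$, which is almost surely positive by positivity. The function $1/\mu$ is integrable for the finite measure $\mu\,dP_S$. Given $\epsilon>0$, there is therefore a continuous compactly supported $g$ with $\mathbb E|1-\mu(S)g(S)|\le\epsilon$.

With $g_i=g(S_i)$ and $\lambda_i=\lambda_i(w)$:
$$\tilde w_i-w_ig_i=\lambda_i\sum_jk_{ij}(1-w_jg_j)+\lambda_i\sum_jk_{ij}w_j(g_j-g_i).$$
Let $\zeta_j=(w_j-\mu(S_j))g_j$, which is integrable and conditionally centred. Lemmas 7(i) and 10(iii) give:
$$\sum_i|\tilde w_i-w_ig_i|\le\|\zeta\|_{k_{B_n}}+\Gamma\sum_j|1-\mu(S_j)g_j|+\omega_g(\sigma_d(B_n))\sum_jw_j.$$

By Lemma 8 with $U=\mathcal S$ and the strong law, the right side is at most $(\Gamma\epsilon+o(1))n$. Also, $n^{-1}\sum_iw_ig_iR_i\to\mathbb E[wg(S)R]$, which is within $\epsilon$ of $J^*$. Letting $\epsilon\downarrow0$ along a sequence proves the convergence.

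The function $p_{\pi_l}w/\mu$ is a probability density over actions, is proportional to $p_{\pi_e}p_{\pi_l}/p_{\pi_\beta}$, and defines a policy with value $J^*$. It vanishes wherever $p_{\pi_e}$ does, so it equals $p_{\pi_e}$ when $\pi_e$ is deterministic. ∎

## Appendix B. Cross-validation with the RBF kernel

This section proves Theorem 6. For $i$ in a fold, write $u_i=\sum_j\ell_{ij}\xi_j$, and put $\Phi_f(B)=\sum_{i\in F_f}u_i^2$. The residual in $\mathrm{CV}_n$ is $\xi_i-u_i$. It is shown that cross-validation forces $\Phi_1=o(n)$, whereas large degrees of freedom force $\Phi_1$ to be at least of order $n$.

**Step 1: reduction to polynomially many matrices.** Call $B$ and $B'$ equivalent if each inequality $k_{ij}/k_{il}\ge m/n^4$, for $i,j,l\le n$ and $m=1,\dots,n^4$, holds for both or for neither. These inequalities are trivial or define half-spaces in $B^\top B$, so there are at most $(n^7+1)^{d^2}$ classes. Choose a representative of each class as a measurable function of the states.

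For equivalent matrices and any index set $V$, the numbers $k_{ij}/\max_{l\in V}k_{il}$, $j\in V$, differ by at most $n^{-4}$. Taking $V=\mathcal T_i$ and using (3) gives $\sum_j|\ell_{ij}-\ell'_{ij}|\le2n^{-3}$. As $\max_i\xi_i^2=O(n)$ almost surely, the two cross-validation scores differ by $o(1)$. Taking $V=\{1,\dots,n\}$ and using Lemma 7(iv), the degrees of freedom differ by at most one.

It therefore suffices to prove $\mathrm{df}_n(k_{B_n};\Delta)=o(n)$ when each $B_n$ is a representative.

**Step 2: the selected fit is small.** Given the states, the fold assignments and the data outside $F_f$, the values $u_i$, $i\in F_f$, are fixed. By Hoeffding's inequality:
$$\Big|\sum_{i\in F_f}\xi_i^Mu_i\Big|\le n^{1/4}\sqrt{\Phi_f(B)},$$
except with probability $2\exp(-\sqrt n/(2M^2))$. Apply a union bound and Borel–Cantelli, bound the contribution of $\xi-\xi^M$ by Cauchy–Schwarz, and let $M\to\infty$. This gives a random $\epsilon_n\to0$ almost surely such that $|\sum_{i\in F_f}\xi_iu_i|\le\epsilon_n\sqrt{n\Phi_f(B)}$ for all folds and representatives. Hence:
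$$\sum_{i\in F_f}(\xi_i-u_i)^2\ge\sum_{i\in F_f}\xi_i^2+\tfrac12\Phi_f(B)-2\epsilon_n^2n.$$

By the strong law, $\mathrm{CV}_n(0)$ and each fold average of $\xi_i^2$ tend to $\mathbb E\xi^2$. The hypothesis on $B_n$ then gives:
$$\Phi_1(B_n)=o(n)\quad\text{almost surely}.\tag{11}$$

**Step 3: a geometric bound.** Fix $\epsilon,t>0$ and let $U_t=\{s:\mathrm{Var}(W|S=s)>t\}$. Consider a representative with $\mathrm{df}_n(k_B;U_t)\ge\epsilon n$, where $n\ge4/\epsilon$. Since $p_{ii}=1/N_i$, the set
$$I_0=\{i:S_i\in U_t,\ N_i\le2/\epsilon\}$$
has at least $\epsilon n/2$ elements.

Put $x_i=BS_i$. For $i\in I_0$, let $i^*$ index a nearest point to $x_i$ among $I_0\setminus\{i\}$, and define $q_{ij}=\min(1,k_{ij}/k_{ii^*})$ for all $j\le n$. The claim is that some $D=D(d,\epsilon)\ge1$ satisfies:
$$\sum_{i\in I_0}q_{ij}\le D\quad\text{for every }j.\tag{12}$$

Fix $j$ and put $z_i=|x_i-x_j|$. Partition $\mathbb R^d\setminus\{0\}$ into finitely many cones, within each of which $\langle y,y'\rangle\ge\frac34|y||y'|$. In each cone, among the $i\in I_0$ with $x_i-x_j$ in the cone and $z_i\ge1$, select an index $l$ with smallest $z_l$, if there is one. Every other such $i$ satisfies:
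$$|x_i-x_{i^*}|^2\le|x_i-x_l|^2\le z_i^2+z_l^2-\tfrac32z_iz_l\le z_i^2-\tfrac12z_i,$$
so $q_{ij}\le e^{-z_i/4}$.

Since $q_{ij}\le1$ covers the case $z_i<1$, all $i\in I_0$ except at most one per cone satisfy $q_{ij}\le e^{(1-z_i)/4}$. Each grid cube from Lemma 10 contains at most $2/(\theta\epsilon)$ of the points $x_i$, $i\in I_0$, because $N_i\le2/\epsilon$. Summing over the cubes proves (12).

**Step 4: large degrees of freedom give a large fit.** By (12), at least $\epsilon n/4$ indices $i\in I_0$ have $\sum_jq_{ij}\le D'$, where $D'=4D/\epsilon$. For each of them, the set $E_i=\{j:q_{ij}=1\}$ contains $i$ and $i^*$ and has at most $D'$ elements. By (12) again, each $j$ lies in at most $D$ of these sets. A greedy choice, depending only on the states, gives at least $\epsilon n/(4DD')$ indices with disjoint sets $E_i$.

Call a chosen index *good* if $i^*\in F_2$ and $E_i\setminus\{i^*\}\subseteq F_1$. Given the states, these events are independent and each has probability at least $\alpha_2\alpha_1^{D'}$. Apply Hoeffding's inequality, a union bound and Borel–Cantelli. There is then a constant $c>0$ such that, almost surely for all large $n$, every representative under consideration has at least $cn$ good indices.

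If $i$ is good, then $i\in F_1$ and $\mathcal T_i\cap E_i=\{i^*\}$. Thus, for $j\in\mathcal T_i$:
$$\ell_{ij}=\frac{q_{ij}}{\sum_{l\in\mathcal T_i}q_{il}},$$
where the denominator lies in $[1,D']$. It follows that $\ell_{ij}\le q_{ij}$ and $\ell_{ii^*}\ge1/D'$.

Let $\mathbf L$ consist of the good rows of $(\ell_{ij})$. Its rows sum to one, so by (12) the matrix $\mathbf L^\top\mathbf L$ has row and column sums at most $D$. Apply Lemma 9(b) to these polynomially many matrices, with the fold assignments adjoined to the states. Since $S_{i^*}\in U_t$, almost surely and uniformly over the representatives under consideration:
$$\Phi_1(B)\ge\|\mathbf L\xi\|_2^2\ge\sum_{i\text{ good}}\sum_j\ell_{ij}^2\,\mathrm{Var}(W_j|S_j)-o(n)\ge\frac{ct}{D'^2}\,n-o(n).$$

**Step 5: conclusion.** Comparing with (11) shows that, almost surely, $\mathrm{df}_n(k_{B_n};U_t)<\epsilon n$ eventually, for all rational $\epsilon,t>0$. The sets $U_t$ increase to $\Delta$ as $t\downarrow0$, and:
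$$\mathrm{df}_n(k;\Delta)\le\mathrm{df}_n(k;U_t)+\#\{i:S_i\in\Delta\setminus U_t\}.$$
Hence $\mathrm{df}_n(k_{B_n};\Delta)=o(n)$, and Theorem 1(a) gives consistency on the whole sample.

By Lemma 7(iii), $m_\Delta(k_{B_n})=o(n)$. The test set occupies no more cells than the whole sample, so its own degrees of freedom on $\Delta$ are at most $m_\Delta(k_{B_n})/\theta=o(|F_0|)$. The test observations form an i.i.d. sequence, so Theorem 1(a) applies to them as well. ∎
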